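# Mask Noise Removes Mask Bias: How a Sign-Blind Anchor Steers Masked Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramasinghe et al. (2026) train with 95% of pipeline activations masked and pass each masked gradient through a spectral filter built from occasional unmasked "anchor" gradients. Their analysis takes masked gradients to be unbiased, but in-graph masking changes the objective. The filter appears unable to undo this change, since it ignores the anchor's sign and leaves every stationary point of the masked loss in place. We show that it does remove bias, and that it needs gradient noise to do so. With blend coefficient $\alpha$, step size $\eta$, smoothness $L$ and noise level $\sigma_m$, no low-rank filter of this kind cancels more than $(\sqrt\alpha-\alpha)\sigma_m\sqrt{\eta L/2}$ of gradient bias, to leading order. For a high-dimensional quadratic model we determine the long-run behavior exactly, including the soft two-sided filter and a stale, noisy anchor buffer. The filter acts as a log-determinant penalty on the *unmasked* gradient and attains our bound, constant included. As the noise grows, the surviving fraction of the bias falls from $1$ to $\alpha$. For nonconvex valley losses we prove a related guarantee whose error floor decreases with the noise.

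## 1 Introduction

Pipeline-parallel training over Internet links is limited by the activations that must cross each stage boundary. Ramasinghe et al. (2026) reduce this traffic with two circuits. A fast circuit sends a random 5% of each activation. A slow anchor circuit computes unmasked gradients, whose singular vectors and singular values are used to reweight the masked ones. In their experiments masking alone performs poorly, and the anchor recovers most or all of the lost accuracy.

They explain the recovery as denoising of an unbiased gradient. However, a mask applied inside the computation graph is dropout, so the mean masked gradient is the gradient of a different loss. This raises the question we study: **can an anchor that only reweights the masked gradient remove its bias, and if so, how much?**

Two facts suggest that it cannot. The filter is unchanged when the anchor gradient is negated, so it does not know which way is downhill. It is also positive definite, so the filtered gradient vanishes exactly where the masked gradient does.

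Our main observation is that gradient noise overcomes both obstacles. Noise keeps the weights fluctuating, and the anchor sees these fluctuations. The filter thereby becomes correlated with the gradient it multiplies, and the correlation produces a steady drift down the unmasked loss. We establish three results.

- **A sharp ceiling.** For every smooth masked loss and every rule for choosing the filter, the bias that can be cancelled is bounded in terms of the noise. Without noise, none is cancelled.
- **An exact law.** For an isotropic quadratic in high dimension, the algorithm minimizes an explicit free energy. We compute how much each singular value of the bias shrinks, and show that the spectral filter attains the ceiling.
- **A nonconvex guarantee.** Along a valley with noisy walls, the algorithm finds approximate stationary points of a mixture of the two losses, with weight $1-\alpha$ on the unmasked one.

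## 2 Related Works

**Masking and biased gradients.** Dropout training optimizes a mask-averaged loss (Wager et al., 2013; Senen-Cerda and Sanders, 2020). The unbiasedness argument of Ramasinghe et al. (2026) holds only to first order in the mask perturbation, so their theorem does not address this change of objective. General bounds for biased SGD have a floor set by the bias (Ajalloeian and Stich, 2020). Adding a signed correction from the true loss can remove the floor (Chayti and Karimireddy, 2022; Woodworth et al., 2023). We know of no earlier bound on the bias that a sign-blind filter can remove.

**Noise-induced drift.** State-dependent diffusion is known to cause transport (Büttiker, 1987), and preconditioned samplers include a term to cancel it (Ma et al., 2015). Three works are closest to ours. Rensmeyer and Niggemann (2024) compute one-dimensional stationary laws when that term is omitted. Engquist et al. (2023) optimize without derivatives by letting the noise level depend on the objective value. Menon et al. (2026) show that noise projected according to a symmetry group yields a log-volume regularizer, which our log-determinant resembles. Noise also moves SGD along manifolds of minimizers (Blanc et al., 2020; Li et al., 2022). In our setting one loss supplies the gradient and a second supplies the preconditioner. The drift descends the second loss against the pull of the first, and we find its maximal strength.

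**Tools.** Bounding a mean current by dissipation is familiar from stochastic thermodynamics (Dechant and Sasa, 2018). We reduce the dynamics to summary statistics, following Saad and Solla (1995) and Ben Arous et al. (2022). We identify limit measures with a Lyapunov function, as in constant-step stochastic approximation (Fort and Pagès, 1999). Our valley model is a simple case of the landscape discussed by Wen et al. (2024).

## 3 Methodology

### 3.1 The Filtered Update

Let $F$ be the unmasked population loss, and let $F_p$ be the loss averaged over masks at masking rate $p$. Backpropagating through a fresh mask returns $\nabla F_p(W_t)+\varepsilon_t$, where $\varepsilon_t$ is centered noise of size $\sigma_m$. The *bias* is $\nabla F_p-\nabla F$.

**The filter.** For an anchor buffer with thin SVD $M=U\operatorname{diag}(s_i)V^\top$, set
$$D=\operatorname{diag}\Big(\frac{s_i}{s_i+\tau}\Big),\qquad \mathcal P_M(G)=UDU^\top G\,VDV^\top,\qquad \mathcal A_M=\alpha I+(1-\alpha)\mathcal P_M,$$
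where $\tau>0$ and $0<\alpha<1$. We study the recursion analyzed by Ramasinghe et al., with the bias restored:
$$W_{t+1}=W_t-\eta\,\mathcal A_{M_t}\big(\nabla F_p(W_t)+\varepsilon_t\big).\tag{1}$$
The operator $\mathcal A_M$ is self-adjoint with spectrum in $[\alpha,1]$, and $\mathcal A_{-M}=\mathcal A_M$.

**The buffer.** Every $\Delta$ steps, a noisy unmasked gradient arrives from weights that are $\Delta$ steps old. The buffer $M_t$ is the exponential moving average of these arrivals, with decay $\beta$. Its memory is of order $\bar\Delta=2\Delta/(1-\beta)$ steps.

### 3.2 How Noise Supplies the Missing Sign

Consider a vector parameter, a fresh and exact anchor $m=\nabla F$, and $\tau\to0$. Write the mean masked gradient as $m+b$. Then
$$\mathcal A_m(m+b)=m+\alpha b+(1-\alpha)\frac{\langle m,b\rangle}{\|m\|^2}\,m .$$
Without noise, the weights settle where $m=-b$. The anchor then lies along the bias, and the filter passes all of it. With strong noise, $m$ consists mostly of fluctuations nearly orthogonal to $b$. The last term is then small, and only $\alpha b$ survives. The next section makes this picture precise.

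## 4 Convergence Analysis

Write $\bar{\mathbb E}$ for the expectation averaged over $t=0,\dots,T-1$. Masked SGD with bounded iterates drives $\bar{\mathbb E}\nabla F_p(W_t)$ to zero. A fully corrected method would instead drive $\bar{\mathbb E}\nabla F(W_t)$ to zero, making $\bar{\mathbb E}\nabla F_p(W_t)$ equal to the mean bias. So $\|\bar{\mathbb E}\nabla F_p(W_t)\|$ measures how much bias is cancelled.

**Theorem 1 (Informal; see Theorem 4).** *Let $F_p$ be $L$-smooth and bounded below. Replace $\mathcal P_{M_t}$ by any operator between $0$ and $I$ that depends only on the past and passes at most a fraction $\rho$ of the noise energy. If the mean iterate stays bounded, then*
$$\limsup_{T\to\infty}\|\bar{\mathbb E}\nabla F_p(W_t)\|\le(\alpha^{-1/2}-1)\big(\alpha+(1-\alpha)\sqrt\rho\big)\,\sigma_m\sqrt{\frac{\eta L}{2-\eta L}} .$$

A low-rank filter has small $\rho$ under isotropic noise. For small $\eta L$ the ceiling is then $(\sqrt\alpha-\alpha)\sigma_m\sqrt{\eta L/2}$, which is largest at $\alpha=1/4$.

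The next two results concern $n\times r$ weights with $r$ fixed, $n\to\infty$ and $\eta\bar\Delta\to0$. The mask noise enters through the *temperature*
$$q=\frac{\alpha\eta\sigma_m^2}{2r}.$$

**Theorem 2 (Informal; see Theorem 5 and Corollary 1).** *Let $F$ and $F_p$ be quadratics with identity Hessian and minimizers $W^\star$ and $W^\star+B$. The averaged iterate converges to $W^\star$ plus a copy of $B$ in which each singular value $b_i$ is multiplied by an explicit factor $\theta_i\in(\alpha,1)$. For exact anchor gradients and $\tau\to0$, this factor solves*
$$b_i^2\,\theta_i(1-\theta_i)=q\,(\theta_i-\alpha).\tag{2}$$
*When every $b_i^2$ equals $q$, this attains the bound of Theorem 1.*

In the limit that gives (2), the filter adds the penalty
$$\tfrac12(1-\alpha)\,q\,\log\det\big(\nabla F^\top\nabla F\big)$$
to the free energy of masked SGD at temperature $q$. Like the filter, this penalty is even in $\nabla F$. It nevertheless attracts the weights to the unmasked optimum.

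**Theorem 3 (Informal; see Theorem 6).** *Suppose the two losses share a quadratic part on most rows of $W$. On the remaining rows $X$, let them be arbitrary smooth Lipschitz functions $f$ and $f_p$ that are bounded below. Then*
$$\limsup\ \bar{\mathbb E}\,\big\|\alpha\nabla f_p(X_t)+(1-\alpha)\nabla f(X_t)\big\|^2=O(1/q).$$

No relation between $f$ and $f_p$ is assumed. For example, $f_p$ may be constant, so that the masked gradient carries no signal about $X$. The algorithm still finds approximate stationary points of $f$.

## 5 A Masked Layer, Solved

Consider a stage that receives independent uniform sign vectors $h\in\{\pm1\}^n$ and $u\in\{\pm1\}^r$ and outputs $h+Wu$. It is trained with squared loss against $h+W^\star u$. Each incoming coordinate is masked independently with probability $p$, and survivors are rescaled by $1/(1-p)$. Appendix A.3 shows that Theorem 2 applies to this layer with its actual mask noise and $B=-pW^\star$.

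At $p=0.95$, masked SGD learns only 5% of $W^\star$. The table evaluates (2) for $\alpha=0.3$ and equal singular values $b_i=b$. Losses are unmasked losses, relative to that of the masked minimizer.

| $q/b^2$ | $\to0$ | $0.8$ | $1$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|
| Surviving bias $\theta$ | 1 | 0.60 | 0.55 | 0.32 | 0.30 |
| Fraction of $W^\star$ learned | 0.05 | 0.43 | 0.48 | 0.69 | 0.715 |
| Loss of the averaged iterate | 1 | 0.36 | 0.30 | 0.10 | 0.09 |
| Loss of a typical iterate | 1 | 0.84 | 0.85 | 3.32 | $\infty$ |

**Noise can help without averaging.** A typical iterate beats the masked minimizer at some temperature exactly when $\alpha<1/2$. The best loss ratio is then $4\alpha(1-\alpha)$ (Corollary 1).

**Comparison with the reported ablation.** For $\alpha=0,\,0.3,\,0.5,\,1$, Ramasinghe et al. report HumanEval scores of $0.105,\,0.207,\,0.195,\,0.072$. The factor $\sqrt\alpha-\alpha$ takes the values $0,\,0.25,\,0.21,\,0$. The shapes agree, but this is not a test of the theory: those runs use AdamW, and $\alpha=0$ lies outside our theorems.

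## 6 Conclusion

A sign-blind anchor can correct the objective of masked training, up to a sharp limit set by the gradient noise. This has a consequence that the denoising account does not predict. Larger batches and smaller learning rates lower the ceiling, so they can bring the bias back. A method meant to keep its correction as the noise vanishes needs more than a uniformly positive definite filter, for instance an additive anchor term.

## Limitations

Like the analysis of Ramasinghe et al., ours treats SGD rather than AdamW, and we report no experiments. Theorem 1 holds for all matrix shapes and delays. Theorems 2 and 3 are asymptotic and require tall matrices, isotropic noise and $\eta\bar\Delta\to0$. We do not determine the exact law for square matrices, general Hessians or longer delays. Finally, high temperature raises the loss of individual iterates, so its full benefit requires averaging.

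## References

- A. Ajalloeian and S. Stich (2020). On the convergence of SGD with biased gradients. arXiv:2008.00051.
- G. Ben Arous, R. Gheissari and A. Jagannath (2022). High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. *NeurIPS*.
- G. Blanc, N. Gupta, G. Valiant and P. Valiant (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*.
- M. Büttiker (1987). Transport as a consequence of state-dependent diffusion. *Z. Phys. B* 68.
- E. M. Chayti and S. P. Karimireddy (2022). Optimization with access to auxiliary information. arXiv:2206.00395.
- A. Dechant and S. Sasa (2018). Entropic bounds on currents in Langevin systems. *Phys. Rev. E* 97.
- B. Engquist, K. Ren and Y. Yang (2023). Adaptive state-dependent diffusion for derivative-free optimization. arXiv:2302.04370.
- J.-C. Fort and G. Pagès (1999). Asymptotic behavior of a Markovian stochastic algorithm with constant step. *SIAM J. Control Optim.* 37.
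- Z. Li, T. Wang and S. Arora (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.
- Y.-A. Ma, T. Chen and E. Fox (2015). A complete recipe for stochastic gradient MCMC. *NeurIPS*.
- G. Menon, A. Stromme and A. Vacher (2026). On the implicit regularization of Langevin dynamics with projected noise. arXiv:2602.12257.
- S. Ramasinghe et al. (2026). Communication-efficient LLM adaptation over decentralized GPU meshes. arXiv:2609.14339.
- T. Rensmeyer and O. Niggemann (2024). On the convergence of locally adaptive and scalable diffusion-based sampling methods for deep Bayesian neural network posteriors. arXiv:2403.08609.
- D. Saad and S. Solla (1995). On-line learning in soft committee machines. *Phys. Rev. E* 52.
- A. Senen-Cerda and J. Sanders (2020). Almost sure convergence of dropout algorithms for neural networks. arXiv:2002.02247.
- S. Wager, S. Wang and P. Liang (2013). Dropout training as adaptive regularization. *NeurIPS*.
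- K. Wen et al. (2024). Understanding warmup-stable-decay learning rates: A river valley loss landscape perspective. arXiv:2410.05192.
- B. Woodworth, K. Mishchenko and F. Bach (2023). Two losses are better than one: Faster optimization using a cheaper proxy. *ICML*.

## Appendix A: Analysis of the Filter under Biased Masking

### A.1 Setup

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm. The notation $(X;Z)$ stacks two blocks of rows, and subscripts $X,Z$ select those blocks.

The initial point $W_0$ is deterministic. We set $W_t=W_0$ for $t<0$ and let the buffer warm up there. With $j=\lfloor t/\Delta\rfloor$,
$$M_t=(1-\beta)\sum_{i\ge0}\beta^i\,\nabla F(W_{(j-1-i)\Delta})+N_t,\qquad N_t=(1-\beta)\sum_{i\ge0}\beta^i\zeta_{j-i},\tag{3}$$
where $\zeta_j$ is the noise in the anchor gradient that arrives at time $j\Delta$.

Let $\mathcal F_t$ be the history before $\varepsilon_t$ is drawn. It determines $W_t$ and $M_t$, and $\mathbb E[\varepsilon_t\mid\mathcal F_t]=0$. Abbreviate $G_t=\nabla F_p(W_t)$, $\mathcal P_t=\mathcal P_{M_t}$ and $\mathcal A_t=\mathcal A_{M_t}$. For quantities indexed by $t$, convergence in probability or in $L^1,L^2$ refers to $\bar{\mathbb E}$, so that $t$ is uniform on $\{0,\dots,T-1\}$.

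### A.2 Assumptions

Theorem 4 uses none of the following. Theorems 5 and 6 concern a sequence of problems with $W\in\mathbb R^{n\times r}$ and $n\to\infty$. Constants $C$ do not depend on $n$.

**Assumption 1 (Mask noise).** $\varepsilon_t=\varepsilon_t'+\varepsilon_t''$, where both terms are centered given $\mathcal F_t$, and
$$\operatorname{Cov}(\operatorname{vec}\varepsilon_t'\mid\mathcal F_t)=\frac{\sigma_m^2}{nr}I,\qquad \mathbb E\big[\|\varepsilon_t'\|^4\mid\mathcal F_t\big]\le C\sigma_m^4,\qquad \|\varepsilon_t''\|\le C(1+\|G_t\|).$$

**Assumption 2 (Anchor noise).** Each $\zeta_j$ has independent $\mathcal N(0,\sigma_a^2/(nr))$ entries and is independent of everything before its arrival.

**Assumption 3 (Scaling).** The parameters $r,\alpha,\tau$ and
$$q=\frac{\alpha\eta\sigma_m^2}{2r}>0,\qquad \nu=\frac{1-\beta}{1+\beta}\cdot\frac{\sigma_a^2}{r}\ge0$$
are fixed, while $\eta\bar\Delta\to0$ and $\eta T\to\infty$.

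It follows that $\eta\to0$ and $\eta\sigma_m^2=O(1)$, and that $N_t$ has independent $\mathcal N(0,\nu/n)$ entries. Since $\mathcal P_t$ is a contraction of rank at most $r^2$,
$$\mathbb E\big[\|\mathcal P_t\varepsilon_t'\|^2\mid\mathcal F_t\big]\le r\sigma_m^2/n.\tag{4}$$

### A.3 Why the masked layer satisfies these assumptions

In Section 5, let $\tilde h,\tilde u$ be the masked and rescaled inputs, and fix $p\in(0,1)$ and $W^{\star\top}W^\star$. The unmasked loss is $F=\frac12\|W-W^\star\|^2$. Multiply the masked loss by $1-p$, which only rescales the step size. Its gradient on one example is then
$$(1-p)(\tilde h-h)\tilde u^\top+(1-p)(W\tilde u-W^\star u)\tilde u^\top.$$
Take the first term as $\varepsilon_t'$. Its entries are bounded, centered and uncorrelated with variance $p$, so $\sigma_m^2=pnr$. The second term has mean $W-(1-p)W^\star$ and norm at most $C(1+\|W\|)$.

Thus Assumption 1 holds and $B=-pW^\star$. With exact anchor gradients, Assumptions 2 and 3 hold for $\eta=2q/(\alpha pn)$, $\bar\Delta=o(n)$ and $T/n\to\infty$.

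### A.4 Supporting lemmas

**Lemma 1 (Dissipation).** *Let $F_p$ be $L$-smooth with infimum $F_p^\star>-\infty$, and let $\eta L<2$. Let $\mathcal A_t$ be any $\mathcal F_t$-measurable self-adjoint operators with spectrum in $[\alpha,1]$ and $\mathbb E\|\mathcal A_t\varepsilon_t\|^2\le\tilde\sigma^2$. Then*
$$\bar{\mathbb E}\langle G_t,\mathcal A_tG_t\rangle\le\frac{1}{2-\eta L}\Big(\eta L\tilde\sigma^2+\frac{2(F_p(W_0)-F_p^\star)}{\eta T}\Big).$$

*Proof.* Smoothness, centering of the noise and $\mathcal A_t^2\preceq\mathcal A_t$ give
$$\mathbb EF_p(W_{t+1})\le\mathbb EF_p(W_t)-\eta\big(1-\tfrac{\eta L}2\big)\mathbb E\langle G_t,\mathcal A_tG_t\rangle+\tfrac12L\eta^2\tilde\sigma^2.$$
Sum over $t$. ∎

**Lemma 2 (Staleness).** *Suppose Assumption 3 holds, $\nabla F$ is $C$-Lipschitz, and $\bar{\mathbb E}\|G_t\|^2+\eta\bar{\mathbb E}\|\varepsilon_t\|^2\le C$. For deterministic lags $0\le\ell_t\le\ell$,*
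$$\bar{\mathbb E}\|W_t-W_{t-\ell_t}\|^2\le C(\eta\ell+\eta^2\ell^2).$$
*Moreover, $M_t-\nabla F(W_t)-N_t\to0$ in $L^2$.*

*Proof.* Sum (1) over the lag. Apply Cauchy–Schwarz to the drift and orthogonality of martingale increments to the noise. Each step occurs for at most $\ell$ values of $t$, so the left side is at most $2\eta^2\ell^2\bar{\mathbb E}\|G_t\|^2+2\eta^2\ell\,\bar{\mathbb E}\|\varepsilon_t\|^2$.

The $i$th gradient in (3) has lag at most $(i+2)\Delta$. By Jensen's inequality, the squared $L^2$ norm in the second claim is at most $C(\eta\bar\Delta+\eta^2\bar\Delta^2)$. ∎

**Lemma 3 (The filter reproduces its anchor).** *Let $M=U\operatorname{diag}(s_i)V^\top$ have $r$ columns, and put $\delta=\|G-M\|+2\tau\sqrt r$. Then $\mathcal P_M(G)=M+UR$ for some $R$ with $\|R\|\le\delta$, and $\|\mathcal A_MG-G\|\le\delta$.*

*Proof.* With $d_i=s_i/(s_i+\tau)$, we have $M-\mathcal P_M(M)=U\operatorname{diag}(s_i(1-d_i^2))V^\top$, and $s_i(1-d_i^2)\le2\tau$. Both $\mathcal P_M$ and $I-\mathcal P_M$ are contractions, and the columns of $\mathcal P_M(G-M)$ lie in the range of $U$. Writing $G=M+(G-M)$ gives both claims. ∎

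The last two lemmas describe the limiting dynamics. For $s>0$, define
$$a(s)=\alpha+(1-\alpha)\frac{s^2}{(\sqrt{s^2+\nu}+\tau)^2},\qquad \psi(s)=\int_0^s\Big(1-\frac{\alpha}{a(x)}\Big)\frac{dx}{x},\qquad \theta(s)=\frac{s^2}{s^2+q\,(1-\alpha/a(s))}.\tag{5}$$
The function $a$ increases strictly from $\alpha$ to $1$, and $\psi$ is finite and nonnegative.

Let $W=(X;Z)$ with $X\in\mathbb R^{r\times r}$, let $B=(B_0;0)$, and put $Y=Z^\top Z$. Write $W=U\operatorname{diag}(s_i)V^\top$ and $\tilde s_i=\sqrt{s_i^2+\nu}$. With the convention $0/0=0$, define
$$\widetilde{\mathcal A}_W(G)=\alpha G+(1-\alpha)\,U\operatorname{diag}\Big(\frac{s_i^2}{\tilde s_i(\tilde s_i+\tau)}\Big)U^\top G\,V\operatorname{diag}\Big(\frac{\tilde s_i}{\tilde s_i+\tau}\Big)V^\top .$$
This operator is self-adjoint with spectrum in $[\alpha,1]$. It multiplies $u_iv_i^\top$ by $a(s_i)$, where $u_i,v_i$ are the singular vectors. For $Y\succ0$, the *free energy* is
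$$\Phi(W)=\tfrac12\|W-B\|^2+q\sum_i\psi(s_i)-\tfrac q2\log\det Y .$$
Since $W^\top W=X^\top X+Y$, it is a smooth function of $(X,Y)$. Its sublevel sets in these variables are compact subsets of $\{Y\succ0\}$, because $2\Phi\ge\|X-B_0\|^2+\operatorname{tr}Y-q\log\det Y$.

**Lemma 4 (Gradient structure).** *For $Y\succ0$ and $J=(0;ZY^{-1})$,*
$$\widetilde{\mathcal A}_W\nabla_W\Phi=\widetilde{\mathcal A}_W(W-B)-\alpha qJ.$$

*Proof.* Differentiating gives
$$\nabla_W\Phi=W-B+qU\operatorname{diag}(\psi'(s_i))V^\top-qJ.\tag{6}$$
From $W^\top J=I$ we get $U^\top JV=\operatorname{diag}(1/s_i)$. Therefore
$$\widetilde{\mathcal A}_WJ=\alpha J+U\operatorname{diag}\Big(\frac{a(s_i)-\alpha}{s_i}\Big)V^\top.$$
Since $a(s)\psi'(s)=(a(s)-\alpha)/s$, the last term equals $\widetilde{\mathcal A}_W\big(U\operatorname{diag}(\psi'(s_i))V^\top\big)$. These two contributions cancel when $\widetilde{\mathcal A}_W$ is applied to (6). ∎

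**Lemma 5 (Uniqueness of the critical point).** *For each $b\ge0$, the equation*
$$s^2=\theta(s)\,b^2+\frac{\alpha q}{a(s)}\tag{7}$$
*has exactly one solution $s(b)>0$, and $\alpha<\theta(s(b))<1$. Let $\Theta$ be obtained by applying $b\mapsto\theta(s(b))$ to the matrix $(B^\top B)^{1/2}$. Every critical point of $\Phi$ satisfies $X=B_0\Theta$ and $Y=q\Theta$. It has singular values $s(b_i)$ and the right singular vectors of $B$.*

*Proof.* Equation (7) says that $b^2=\omega(s)$, where
$$\omega(s)=\frac{s^2}{\theta(s)^2}-\frac q{\theta(s)}=\Big(s^2+q-\frac{\alpha q}{a(s)}\Big)\Big(1-\frac{\alpha q}{s^2a(s)}\Big).$$
The first factor is positive, increasing and unbounded. The second increases strictly from $-\infty$ to $1$. So $\omega$ takes each nonnegative value exactly once.

Clearly $\theta<1$. The inequality $\theta>\alpha$ is equivalent to $(1-\alpha)s^2>\alpha q(a-\alpha)/a$. This follows from $s^2\ge\alpha q/a$ and $a<1$.

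At a critical point, put $\Theta'=V\operatorname{diag}(\theta(s_i))V^\top$. Since $1/\theta(s)=1+q\psi'(s)/s$, equation (6) gives $W\Theta'^{-1}=B+qJ$. As $Z$ has full column rank, this means $X=B_0\Theta'$ and $Y=q\Theta'$. Substituting into $W^\top W=X^\top X+Y$ yields $B^\top B=V\operatorname{diag}(\omega(s_i))V^\top$. Hence $s_i=s(b_i)$ and $\Theta'=\Theta$. ∎

### A.5 Main results

**Theorem 4 (Ceiling on bias removal).** *Let $F_p$ be $L$-smooth and bounded below on any Euclidean space, and let $\eta L<2$. In (1), use $\mathcal A_t=\alpha I+(1-\alpha)\mathcal P_t$ with arbitrary $\mathcal F_t$-measurable operators $0\preceq\mathcal P_t\preceq I$. Suppose $\mathbb E\|\varepsilon_t\|^2\le\sigma_m^2$ and $\mathbb E\|\mathcal P_t\varepsilon_t\|^2\le\rho\sigma_m^2$, and put $\tilde\sigma=(\alpha+(1-\alpha)\sqrt\rho)\sigma_m$. Then*
$$\|\bar{\mathbb E}\nabla F_p(W_t)\|\le\frac{\alpha^{-1/2}-1}{\sqrt{2-\eta L}}\Big(\eta L\tilde\sigma^2+\frac{2(F_p(W_0)-F_p^\star)}{\eta T}\Big)^{1/2}+\frac{\|\mathbb EW_T-W_0\|}{\sqrt\alpha\,\eta T}.$$

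**Theorem 5 (Exact law).** *Suppose Assumptions 1–3 hold. Let $\nabla F(W)=W-W^\star$ and $\nabla F_p(W)=W-W^\star-B$, with $B^\top B$ fixed and $\|W_0-W^\star\|\le C$. With $\Theta$ and $s(\cdot)$ as in Lemma 5,*
$$\mathbb E\Big\|\frac1T\sum_{t<T}W_t-W^\star-B\Theta\Big\|^2\to0,\qquad \bar{\mathbb E}\|W_t-W^\star\|^2\to\sum_{i=1}^rs(b_i)^2 .$$

**Corollary 1 (Closed form and sharpness).** *Take $\nu=0$, and let $\tau\to0$ after the limit in Theorem 5.*

1. *For $b_i>0$, the factor $\theta_i$ is the root of (2) in $(\alpha,1)$. It decreases from $1$ to $\alpha$ as $q$ runs over $(0,\infty)$.*
2. *If $\varepsilon_t''=0$ and all $b_i^2=q$, the ratio of the two sides in Theorem 4, with $\rho=r/n$, tends to $1$.*
3. *Suppose all $b_i=b>0$. The limit of $\bar{\mathbb E}\|W_t-W^\star\|^2/\|B\|^2$ is below $1$ for some $q$ if and only if $\alpha<1/2$. Its minimum is then $4\alpha(1-\alpha)$, attained at $q=2(1-2\alpha)b^2$.*

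**Theorem 6 (Nonconvex valleys).** *Suppose Assumptions 2 and 3 hold, and that $\varepsilon_t$ is independent of $\mathcal F_t$ with independent $\mathcal N(0,\sigma_m^2/(nr))$ entries. Write $W=(X;Z)$, where $X$ now has $k=o(n)$ rows, and let*
$$F=f(X)+\tfrac12\langle Z,HZ\rangle,\qquad F_p=f_p(X)+\tfrac12\langle Z,HZ\rangle .$$
*For fixed $L$ and $\Gamma$, assume that:*

- *$0\preceq H\preceq LI$ and $\operatorname{tr}H/n\to\bar\lambda>0$;*
- *$f$ and $f_p$ are $L$-smooth, with gradient norms at most $\Gamma$;*
- *$Z_0=0$, and $f(X_0)$ and $f_p(X_0)$ are within $C$ of the respective infima.*

*Then $f_\alpha=\alpha f_p+(1-\alpha)f$ satisfies*
$$\limsup_{n\to\infty}\bar{\mathbb E}\|\nabla f_\alpha(X_t)\|^2\le\frac{7\gamma^4}{\alpha q\bar\lambda},\qquad\gamma=2\Gamma+\sqrt{r\nu}+2\tau\sqrt r .$$

### A.6 Proof of Theorem 4

As $x$ runs over $[\alpha,1]$, the ratio $(1-x/\sqrt\alpha)/\sqrt x$ decreases from $\alpha^{-1/2}-1$ to $1-\alpha^{-1/2}$. By the spectral theorem,
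$$\|G_t-\alpha^{-1/2}\mathcal A_tG_t\|^2\le(\alpha^{-1/2}-1)^2\langle G_t,\mathcal A_tG_t\rangle .$$
Averaging (1) gives $\bar{\mathbb E}\mathcal A_tG_t=(W_0-\mathbb EW_T)/(\eta T)$. The triangle inequality and Jensen's inequality then yield
$$\|\bar{\mathbb E}G_t\|\le(\alpha^{-1/2}-1)\big(\bar{\mathbb E}\langle G_t,\mathcal A_tG_t\rangle\big)^{1/2}+\frac{\|\mathbb EW_T-W_0\|}{\sqrt\alpha\,\eta T}.$$
Minkowski's inequality gives $\mathbb E\|\mathcal A_t\varepsilon_t\|^2\le\tilde\sigma^2$, and Lemma 1 completes the proof. ∎

### A.7 Proof of Theorem 5

Translate so that $W^\star=0$. Rotate the rows so that $B=(B_0;0)$ with $B_0=(B^\top B)^{1/2}$. The algorithm and the assumptions are invariant under both operations. We track the statistic
$$\xi_t=(X_t,Y_t)=(X_t,Z_t^\top Z_t)\in\mathcal S=\{(X,Y):Y\succeq0\}.$$
Parts 1–3 find its limiting drift, Part 4 shows that it concentrates at one point, and Part 5 treats the averaged iterate.

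**Part 1: fourth moments.** If $\mathbb E[y\mid x]=0$, expanding the fourth power gives
$$\mathbb E\|x+y\|^4\le\mathbb E\big[\|x\|^4+8\|x\|^2\|y\|^2+3\|y\|^4\big]\le\Big(\sqrt{\mathbb E\|x\|^4}+4\sqrt{\mathbb E\|y\|^4}\Big)^2.$$
Apply this to $G_{t+1}=(I-\eta\mathcal A_t)G_t-\eta\mathcal A_t\varepsilon_t$. For small $\eta$, the sequence $g_t=(\mathbb E\|G_t\|^4)^{1/2}$ obeys
$$g_{t+1}\le(1-\alpha\eta+C\eta^2)g_t+C\eta.$$
Hence $\sup_t\mathbb E\|W_t\|^4\le C$ for large $n$, and Lemma 2 applies.

**Part 2: the buffer.** Let $\Omega=(I_r;0)$. Gaussian moment calculations give $N_t^\top N_t\to\nu I$ and $\Omega^\top N_t\to0$ in $L^2$.

To control $W_t^\top N_t$, split $N_t=\beta^mN_{t-m\Delta}+N'$ for an integer $m\ge1$. The matrix $N'$ is independent of $W_{t-m\Delta}$, and its entries are independent and centered with variance at most $\nu/n$. By Lemma 2, whenever $\eta m\Delta\le1$,
$$\bar{\mathbb E}\|W_t^\top N_t\|\le C\big(\sqrt{\eta m\Delta}+\beta^m+n^{-1/2}\big).$$
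This tends to zero for $m=\lceil(\eta\bar\Delta)^{-1/2}/(1-\beta)\rceil$. Lemma 2 also gives $M_t-W_t-N_t\to0$. So, up to errors that vanish in probability,
$$\Omega^\top M_t=\Omega^\top W_t,\qquad W_t^\top M_t=W_t^\top W_t,\qquad M_t^\top M_t=W_t^\top W_t+\nu I.\tag{8}$$

Let $G=W-\Omega B_0$, and consider the two $r\times r$ matrices
$$(\mathcal A_MG)_X=\Omega^\top\mathcal A_MG,\qquad Z^\top(\mathcal A_MG)_Z=(W-\Omega\Omega^\top W)^\top\mathcal A_MG .\tag{9}$$
They are continuous in $(\Omega,W,M)$, because $\mathcal P_M(G)=\phi(MM^\top)G\,\phi(M^\top M)$ with $\phi(x)=\sqrt x/(\sqrt x+\tau)$. They are also unchanged when one linear isometry is applied to all columns of $(\Omega,W,M)$. We may therefore evaluate them at the square root of the $3r\times3r$ Gram matrix of this triple. They are thus continuous functions of that Gram matrix, and the functions do not depend on $n$.

Suppose (8) holds exactly. Then $M=W+N$, where $N^\top N=\nu I$ and $N^\top\Omega=N^\top W=0$. In terms of the SVD of $W$, we have $\mathcal P_M(G)=M\Lambda$ with
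$$\Lambda=V\operatorname{diag}\Big(\frac1{\tilde s_i(\tilde s_i+\tau)}\Big)V^\top M^\top G\;V\operatorname{diag}\Big(\frac{\tilde s_i}{\tilde s_i+\tau}\Big)V^\top,\tag{10}$$
where terms with $\tilde s_i=0$ are omitted. Here $M^\top G=W^\top G$, the part $N\Lambda$ does not contribute to (9), and $\alpha G+(1-\alpha)W\Lambda=\widetilde{\mathcal A}_WG$.

The Gram matrices are tight. By (8) and uniform continuity on compact sets, replacing $\mathcal A_t$ by $\widetilde{\mathcal A}_{W_t}$ in (9) causes an error that vanishes in probability. This error is at most $C(1+\|W_t\|^2)$, so by Part 1 it also vanishes in $L^1$.

**Part 3: the limiting drift.** For $R=\widetilde{\mathcal A}_W(W-B)$, define
$$v(\xi)=\big(-R_X,\ -Z^\top R_Z-R_Z^\top Z+2\alpha qI\big).$$
By Part 2, $v$ is a well-defined continuous function on $\mathcal S$, with $\|v\|\le C(1+\|W\|^2)$.

Write $W_{t+1}-W_t=-\alpha\eta\varepsilon_t'+e_t$. Assumption 1 and (4) give
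$$\mathbb E\big[\|e_t\|^2\mid\mathcal F_t\big]\le C\eta(\eta+1/n)(1+\|W_t\|^2).$$
By isotropy,
$$\eta^2\,\mathbb E\big[\|\varepsilon'_{t,X}\|^2+\|Z_t^\top\varepsilon'_{t,Z}\|^2\big]\le\frac{C\eta}n,\qquad \alpha^2\eta^2\,\mathbb E\big[\varepsilon_{t,Z}'^\top\varepsilon'_{t,Z}\mid\mathcal F_t\big]=2\alpha q\eta\Big(1-\frac rn\Big)I.$$
Also $\mathbb E\|W_{t+1}-W_t\|^4\le C\eta^2$. With $\delta Z=Z_{t+1}-Z_t$, we have
$$Y_{t+1}-Y_t=Z_t^\top\delta Z+\delta Z^\top Z_t+\delta Z^\top\delta Z.$$
Combining these estimates with Parts 1 and 2,
$$\bar{\mathbb E}\big\|\mathbb E[\xi_{t+1}-\xi_t\mid\mathcal F_t]-\eta v(\xi_t)\big\|=o(\eta),\qquad\bar{\mathbb E}\|\xi_{t+1}-\xi_t\|^2=o(\eta).$$

Let $\varphi$ be $C^2$ near the convex set $\mathcal S$, with first and second derivatives bounded on $\mathcal S$. Taylor's formula and telescoping give
$$\bar{\mathbb E}\langle\nabla\varphi(\xi_t),v(\xi_t)\rangle=\frac{\mathbb E\varphi(\xi_T)-\varphi(\xi_0)}{\eta T}+o(1)\to0.$$
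The time-averaged laws of $\xi_t$ are tight. Let $\mu$ be any subsequential weak limit. By the uniform integrability from Part 1, $v$ is $\mu$-integrable and
$$\int\langle\nabla\varphi,v\rangle\,d\mu=0.\tag{11}$$

**Part 4: the limit is a point mass.** First take $\varphi=\epsilon\log\det(Y+\epsilon I)$. Its $Y$-gradient $\epsilon(Y+\epsilon I)^{-1}$ has operator norm at most one. As $\epsilon\to0$ it tends to the projection $\Pi$ onto $\ker Y$. Since $Z\Pi=0$, dominated convergence in (11) gives
$$2\alpha q\int\dim\ker Y\,d\mu=0.$$
So $Y\succ0$ almost surely under $\mu$.

On this set, Lemma 4 and $W^\top J=I$ show that moving $W$ with velocity $-\widetilde{\mathcal A}_W\nabla_W\Phi$ moves $\xi$ with velocity $v(\xi)$. By the chain rule,
$$\langle\nabla_\xi\Phi,v\rangle=-\langle\nabla_W\Phi,\widetilde{\mathcal A}_W\nabla_W\Phi\rangle\le-\alpha\|\nabla_W\Phi\|^2.$$
Now take $\varphi=\chi(\Phi)$, where $\chi$ is smooth, has positive derivative below a level $c$, and is constant above $c$. The sublevel sets of $\Phi$ are compact in $\{Y\succ0\}$, so $\varphi$ extends by a constant to an admissible test function. Then (11) forces $\nabla_W\Phi=0$ almost surely on $\{\Phi<c\}$.

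Since $c$ is arbitrary, Lemma 5 shows that $\mu$ is the point mass at $(B_0\Theta,q\Theta)$. Hence $\xi_t$ converges to this point in probability. By uniform integrability, $\bar{\mathbb E}\|W_t\|^2\to\sum_is(b_i)^2$.

**Part 5: the averaged iterate.** By (8) and Part 4, $M_t^\top M_t$ converges in probability to a positive definite matrix. Also
$$M_t^\top G_t\to V\operatorname{diag}(s_i^2-\theta_ib_i^2)V^\top,$$
where $s_i=s(b_i)$, $\theta_i=\theta(s_i)$, and $V$ diagonalizes $B^\top B$.

Whenever $M^\top M$ is invertible, $\mathcal P_M(G)=M\Lambda$ with $\Lambda$ continuous in $(M^\top M,M^\top G)$. By (7) and (10), the limit $\Lambda^\star$ satisfies
$$\alpha I+(1-\alpha)\Lambda^\star=V\operatorname{diag}\Big(\alpha+\frac{a(s_i)-\alpha}{s_i^2}\cdot\frac{\alpha q}{a(s_i)}\Big)V^\top=\alpha\Theta^{-1}.$$
Consequently,
$$\mathcal A_tG_t=\alpha(W_t\Theta^{-1}-B)+(1-\alpha)N_t\Lambda^\star+o(1).\tag{12}$$
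The error vanishes in probability and is bounded in $L^2$, so it vanishes in $L^1$.

Average (12) over $t$. By (1), the left side becomes
$$\frac{W_0-W_T}{\eta T}-\frac1T\sum_{t<T}\mathcal A_t\varepsilon_t,$$
whose second moment is $O(1/(\eta T))$. Since $\mathbb E\langle N_t,N_{t'}\rangle=r\nu\beta^{|\lfloor t/\Delta\rfloor-\lfloor t'/\Delta\rfloor|}$, the average of $N_t$ has second moment at most $r\nu\bar\Delta/T\to0$. Thus $T^{-1}\sum_tW_t-B\Theta\to0$ in mean. Part 1 upgrades this to convergence in mean square. ∎

### A.8 Proof of Corollary 1

By (7), $s^2\ge\alpha q$. So $a(s)\to1$ when $\nu=0$ and $\tau\to0$. Equations (5) and (7) become
$$\theta=\frac{s^2}{s^2+(1-\alpha)q},\qquad s^2=\theta b^2+\alpha q.$$
Eliminating $s^2$ gives (2). The function $\theta(1-\theta)/(\theta-\alpha)$ decreases strictly from $\infty$ to $0$ on $(\alpha,1)$, which proves the first claim.

If $b^2=q$, then (2) gives $\theta=\sqrt\alpha$. The left side of Theorem 4 tends to $\|B\Theta-B\|=(1-\sqrt\alpha)\sqrt{qr}$. On the right, $L=1$, the choice $\rho=r/n$ is valid by (4), and both terms containing $T$ vanish. The right side therefore tends to
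$$(\alpha^{-1/2}-1)\,\alpha\sqrt{\eta\sigma_m^2/2}=(1-\sqrt\alpha)\sqrt{qr}.$$

Finally, eliminating $q$ gives $s^2/b^2=(1-\alpha)\theta^2/(\theta-\alpha)$. This equals $1$ at $\theta=1$, decreases on $(\alpha,2\alpha)$, and increases afterwards. At $\theta=2\alpha$ it equals $4\alpha(1-\alpha)$, and there (2) gives $q=2(1-2\alpha)b^2$. ∎

### A.9 Proof of Theorem 6

We show that the fluctuations of $Z_t$ dominate the anchor's singular vectors, and then apply a descent argument to $X_t$. Put $Q=\alpha q\bar\lambda$, and take $n$ large enough that $\eta L\le1$.

**Part 1: the two gradients stay close.** Lemma 1 with $\tilde\sigma=\sigma_m$ gives $\bar{\mathbb E}\|G_t\|^2\le C$, so Lemma 2 applies. We have $\|\nabla F_p-\nabla F\|\le2\Gamma$ and $\|N_t\|\to\sqrt{r\nu}$ in $L^2$. Also $\mathbb E\|N_{t,X}\|^2=kr\nu/n\to0$. With $\delta_t=\|G_t-M_t\|+2\tau\sqrt r$, it follows that
$$(\delta_t-\gamma)_+\to0\quad\text{and}\quad M_{t,X}-\nabla f(X_t)\to0\qquad\text{in }L^2.\tag{13}$$

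**Part 2: the anchor has large singular values.** The block $K_t=HZ_t$ of $G_t$ starts at zero and obeys
$$K_{t+1}=(I-\eta H)K_t-\eta H\big[\alpha\varepsilon_t+(\mathcal A_tG_t-G_t)+(1-\alpha)\mathcal P_t\varepsilon_t\big]_Z .$$
Write $K_t=K_t^{(1)}+K_t^{(2)}+K_t^{(3)}$ for the responses to the three terms in brackets. Work in an eigenbasis of $H$, with eigenvalues $\lambda_i$.

The entries of $K_t^{(1)}$ are independent centered Gaussians. In row $i$ their variance is
$$\frac{2\alpha q}{n}\cdot\frac{\lambda_i\big(1-(1-\eta\lambda_i)^{2t}\big)}{2-\eta\lambda_i}=O(1/n).$$
Since $\lambda(1-\eta\lambda)^{2t}\le1/(2\eta t)$, the sum of these variances over $i$ tends to $Q$ whenever $\eta t\to\infty$. Hence $K_t^{(1)\top}K_t^{(1)}\to QI$ in probability.

Each row of $K^{(2)}$ is a convolution with the kernel $\eta\lambda_i(1-\eta\lambda_i)^j$, whose mass is at most one. Young's inequality and Lemma 3 give
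$$\bar{\mathbb E}\|K_t^{(2)}\|^2\le\bar{\mathbb E}\delta_t^2\le\gamma^2+o(1).$$

The squares of the same kernel sum to at most $\eta L$. Orthogonality of martingale increments and (4) give $\bar{\mathbb E}\|K_t^{(3)}\|^2\le\eta Lr\sigma_m^2/n\to0$.

Finally, $s_{\min}(M_t)\ge s_{\min}(G_t)-\delta_t\ge s_{\min}(K_t)-\delta_t$. So, with an error that vanishes in probability,
$$\sqrt Q\le s_{\min}(M_t)+\|K_t^{(2)}\|+\gamma+o(1).\tag{14}$$

**Part 3: the filter returns the unmasked gradient on $X$.** Let $U_t$ be the left singular factor of $M_t$. We have $\|U_{t,X}\|_2\le1$ and $s_{\min}(M_t)\|U_{t,X}\|_2\le\|M_{t,X}\|$. Multiplying (14) by $\|U_{t,X}\|_2$ and using (13) gives
$$\sqrt Q\,\|U_{t,X}\|_2\le\Gamma+\|K_t^{(2)}\|+\gamma+o(1).$$
The left side is at most $\sqrt Q$, so the error may be truncated to $[0,\sqrt Q]$ and then vanishes in $L^2$. Since $\Gamma\le\gamma/2$,
$$\limsup\bar{\mathbb E}\|U_{t,X}\|_2^2\le\frac{25\gamma^2}{4Q}.$$
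By Lemma 3, $(\mathcal P_tG_t)_X=M_{t,X}+U_{t,X}R_t$, where $\|U_{t,X}R_t\|\le\gamma\|U_{t,X}\|_2+(\delta_t-\gamma)_+$. Together with (13), this shows that
$$(\mathcal A_tG_t)_X=\nabla f_\alpha(X_t)+e_t,\qquad\limsup\bar{\mathbb E}\|e_t\|^2\le\frac{25\gamma^4}{4Q},$$
where $e_t$ is $\mathcal F_t$-measurable.

**Part 4: descent and telescoping.** The noise in the update of $X_t$ is centered given $\mathcal F_t$. By (4), its second moment is at most $2(k+r)\sigma_m^2/n$. Use the $L$-smoothness of $f_\alpha$, the bound $\eta L\le1$, and the identity $-2\langle x,x+e\rangle+\|x+e\|^2=\|e\|^2-\|x\|^2$. They give
$$\mathbb Ef_\alpha(X_{t+1})\le\mathbb Ef_\alpha(X_t)-\frac\eta2\mathbb E\|\nabla f_\alpha(X_t)\|^2+\frac\eta2\mathbb E\|e_t\|^2+L\eta^2\sigma_m^2\frac{k+r}n .$$
Summing over $t$,
$$\bar{\mathbb E}\|\nabla f_\alpha(X_t)\|^2\le\frac{C}{\eta T}+\bar{\mathbb E}\|e_t\|^2+2L\eta\sigma_m^2\frac{k+r}{n}.$$
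The first and last terms vanish, and by Part 3 the middle term has upper limit at most $7\gamma^4/Q$. ∎
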